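# Finite Duality Formulas for Nonconvex Inequality Systems with a Lagrangian of Bounded Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system

$$g_j(x)+x^TA_jx\leqslant 0,\qquad j=1,\dots,m,$$

on a closed convex subset of the unit ball of $\mathbb R^n$. The $g_j$ are convex and continuous, $\|A_j\|\leqslant1$, and every nonnegative combination of the $A_j$ has at most $k$ negative eigenvalues. For fixed $k$ and $\gamma>1$, we show that $2^{O(\log^\gamma(1/\varepsilon))}$ convex subproblems, solved exactly, yield either a point violating the system by at most $\varepsilon$ or a finite Lagrangian certificate of infeasibility. This number depends on neither $n$ nor $m$, and is polynomial in $1/\varepsilon$ when $k=1$. For a sufficiently large fixed $k$, the size of such certificates admits no polynomial bound independent of $n$ and $m$.

**Key words:** Duality, d.c. Optimization, Hidden convexity, Negative eigenvalues, Branch and bound

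## 1. Introduction

Lemaire and Volle [10] expressed the value of a nonconvex problem as an infimum, over an index set, of values of convex dual problems. That index set is usually infinite. In this paper we ask when a small finite one is enough, and how to find it.

Let $C$ be a nonempty closed convex subset of the Euclidean unit ball of $\mathbb R^n$. Let $g_1,\dots,g_m$ be continuous convex functions on $C$, and $A_1,\dots,A_m$ symmetric matrices of operator norm at most $1$. Writing $A[x]=x^TAx$, we study

$$(\mathcal S):\quad \text{find } x\in C \text{ with } q_j(x):=g_j(x)+A_j[x]\leqslant0,\quad j=1,\dots,m.$$

A point of $C$ with all $q_j\leqslant\varepsilon$ is an *$\varepsilon$-solution*. The *index* of $(\mathcal S)$ is the largest number of negative eigenvalues of a matrix $\sum\lambda_jA_j$ with $\lambda\geqslant0$. Index $0$ means that the Lagrangian has a convex quadratic part.

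A *certificate of size $N$* is a cover of $C$ by sets $\Pi_1,\dots,\Pi_N$ with, for each $i$, a vector $\lambda\geqslant0$ and a quadratic polynomial $r\leqslant0$ on $\Pi_i\cap C$ such that

$$\sum\lambda_jA_j[\cdot]+r\ \text{ is convex},\qquad \sum\lambda_jq_j+r>0\ \text{ on } C. \tag{1}$$

It proves that $(\mathcal S)$ has no solution by means of $N$ convex inequalities.

We show that, for bounded index, almost polynomially many convex subproblems produce an $\varepsilon$-solution or a certificate, whatever $n$ and $m$ may be (Theorem 4.3). A finite form of the duality of [10] follows (Corollary 4.4). We also show that "almost" cannot be removed (Theorem 5.4).

Vavasis [17] approximated a quadratic objective with $k$ negative eigenvalues over a polytope by $O(\varepsilon^{-k/2})$ convex programs; the exact problem is NP-hard already for $k=1$ [13]. The developments in [6, 9, 12, 14] also rest on one low-dimensional subspace carrying all the nonconvexity. Barvinok [3] and Bienstock [4] instead fix the number of quadratic constraints. Neither restriction is made here: a system of index one may have no direction in which all the $A_j$ are nonnegative (Section 6.1). The index is known to govern the topology of quadratic systems [1], but we know of no earlier complexity bound in terms of it alone.

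We use Shor's relaxation [15] with secant inequalities. Reducing a covariance by conditioning is an idea from [2, 8], and the final step of the lower bound is a midpoint argument as in [11].

## 2. Notation and facts on moment relaxations

Until the end of Section 4, the index is at most $k\geqslant1$ and $0<\varepsilon\leqslant1/2$. Logarithms are in base $2$. We put $A[u,v]=u^TAv$, $\langle A,S\rangle=\operatorname{tr}AS$ and $\mathcal A=\operatorname{conv}\{A_j\}$, and denote by $\mathcal A_+$ the cone generated by $\mathcal A$. The minimax theorem [16] is used for continuous convex–concave functions on convex sets, one of which is compact.

A *moment pair* is $\mu=(x_\mu,X)$ with $\Sigma_\mu:=X-x_\mu x_\mu^T\succeq0$. The matrix
$$M_\mu(z)=\Sigma_\mu+(x_\mu-z)(x_\mu-z)^T$$
is affine in $\mu$, and $\Sigma_\mu$ is concave in $\mu$ for the order $\preceq$. The relaxation of $(\mathcal S)$ is the compact convex set
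$$K_0=\{\mu:\ x_\mu\in C,\ \operatorname{tr}X\leqslant1,\ g_j(x_\mu)+\langle A_j,X\rangle\leqslant0\ \text{for all } j\}.$$
For $\mu\in K_0$ one has
$$q_j(x_\mu)\leqslant-\langle A_j,\Sigma_\mu\rangle. \tag{2}$$

A *node* is a compact convex subset $K$ of $K_0$. Put
$$\mathcal D(K)=\{u: uu^T\preceq\Sigma_\mu \text{ for some }\mu\in K\}.$$
For $\mu,\mu'\in K$, the identity $4\Sigma_{(\mu+\mu')/2}=2\Sigma_\mu+2\Sigma_{\mu'}+(x_{\mu'}-x_\mu)(x_{\mu'}-x_\mu)^T$ gives
$$(x_{\mu'}-x_\mu)/2\in\mathcal D(K),\qquad M_{\mu'}(x_\mu)\preceq4\Sigma_{(\mu+\mu')/2}. \tag{3}$$

Let $|A|_\mu$ be the trace norm of $\Sigma_\mu^{1/2}A\Sigma_\mu^{1/2}$. Then
$$|A|_\mu=\max\{\langle A,S-S'\rangle: S,S'\succeq0,\ S+S'\preceq\Sigma_\mu\}=\inf_{P\succeq\pm A}\langle P,\Sigma_\mu\rangle,$$
so $|A|_\mu$ is concave in $\mu$. Set $\|A\|_K=\max_{\mu\in K}|A|_\mu\leqslant\|A\|$. By the minimax theorem,
$$\|A\|_K=\inf_{P\succeq\pm A}\ \max_{\mu\in K}\langle P,\Sigma_\mu\rangle. \tag{4}$$
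Since $P\succeq\pm A$ implies $A[u,u']^2\leqslant P[u]P[u']$, we have $|A[u,u']|\leqslant\|A\|_K$ for $u,u'\in\mathcal D(K)$.

For $A\in\mathcal A_+$, let $u(A,\mu)=\Sigma_\mu^{1/2}e$, where $e$ is a unit eigenvector for the least eigenvalue of $\Sigma_\mu^{1/2}A\Sigma_\mu^{1/2}$. If that eigenvalue is nonnegative, take $e=0$. As at most $k$ eigenvalues are negative, $u=u(A,\mu)$ satisfies $uu^T\preceq\Sigma_\mu$ and
$$\langle A,\Sigma_\mu\rangle\geqslant kA[u],\qquad |A|_\mu\leqslant\langle A,\Sigma_\mu\rangle-2kA[u]. \tag{5}$$
Let $u(A,\mu,\mu')$ be whichever of $u(A,\mu')$ and $(x_{\mu'}-x_\mu)/2$ gives $A$ the smaller value. Then
$$|A|_{\mu'}\leqslant\langle A,M_{\mu'}(x_\mu)\rangle-6kA[u(A,\mu,\mu')]. \tag{6}$$

The *width* of a vector $v$ on $K$ is $w=\max_{u\in\mathcal D(K)}|v^Tu|=\max_{\mu\in K}\Sigma_\mu[v]^{1/2}$. By (3), the numbers $v^Tx_\mu$ lie in some interval $[a-w,a+w]$. If $w>0$, we *split* along $v$ by cutting $\mathbb R^n$ with the four hyperplanes $v^Tx=a\pm w/2$ and $v^Tx=a\pm3w/2$.

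Each of the five closed pieces is given by one inequality $r\leqslant0$. Here $r$ is affine for the half-spaces, and $r=(v^Tx-a')^2-w^2/4$ for the slab with middle value $a'$. The children of $K$ are the nodes $\{\mu\in K:r(\mu)\leqslant0\}$, where $r(\mu)$ is obtained by replacing $xx^T$ with $X$. The outer children are empty, and $v$ has width at most $w/2$ on the others.

Our procedure is described along an arbitrary branch. The branch ends when its node is empty, and the whole procedure ends when an $\varepsilon$-solution is found. All statements below are understood with these two exceptions.

## 3. General estimates

Let $0<t<1$. A *$t$-chain* is a finite sequence of pairs $(B_i,u_i)$, with $B_i\in\mathcal A_+$, such that

1. $|B_i[u_p,u_q]|\leqslant1$ if $p,q\leqslant i$;
2. $B_i[u_i]<-(k+1)^2t$;
3. $|B_i[u_p,u_q]|\leqslant t^{2k+1}$ if $\max(p,q)>i$.

LEMMA 3.1. *A $t$-chain has length at most $k$.*

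*Proof.* Suppose it has length $k+1$. The matrix of $\sum t^{2i}B_i$ on the vectors $t^{-p}u_p$ has entries $\sum_it^{2i-p-q}B_i[u_p,u_q]$. Every term is at most $t$ in absolute value, unless $i=p=q$. Hence this matrix is within $(k+1)^2t$, in operator norm, of $\operatorname{diag}(B_p[u_p])$. It is therefore negative definite, contrary to the bound on the index. □

Given nodes $K\supset K'$, a chain is *settled on $(K,K')$* if all $u_p\in\mathcal D(K)$ and
$$|B_i[u,u']|\leqslant t^{2k+1}\quad\text{for all } i,\quad u'\in\mathcal D(K'),\quad u\in\mathcal D(K')\cup\{u_1,u_2,\dots\}.$$
This property persists when $K'$ shrinks.

LEMMA 3.2. *Let a $t$-chain, possibly empty, be settled on $(K,K')$, and let $K''\subset K'$ be the current node. Suppose $A\in\mathcal A_+$ and $u\in\mathcal D(K')$ satisfy*
$$\|A\|_K=1,\qquad A[u]<-(k+1)^2t,\qquad\|A\|_{K''}\leqslant t^{2k+1}.$$
*Then appending $(A,u)$ gives a $t$-chain. After $O_k(1+\log(1/t))$ splits, it is settled on $K$ and the new current node.*

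*Proof.* The first claim is immediate. Each vector $Au_p$, including $Au$, has width at most $1$. Split along each until its width is at most $t^{2k+1}$. □

The next lemma either shrinks a node or finds a point of it whose second moment is small in every direction.

LEMMA 3.3. *Let $K$ be the current node, $P\succ0$, and $\langle P,M_\mu(z)\rangle\leqslant\rho\leqslant1$ on $K$. Let $f:K\to[0,1]$ be concave and continuous, and $0<\theta\leqslant1/51$. After a number of splits bounded in terms of $\theta$, one reaches a node $K'$ and obtains either*

(a) *a vector $z'$ with $\langle P,M_\mu(z')\rangle\leqslant\rho-\theta^2$ on $K'$, or*

(b) *a point $\bar\mu\in K$ with $M_{\bar\mu}(z)\preceq2\theta P^{-1}$ and $\max_{K'}f\leqslant f(\bar\mu)+51\theta$.*

*Proof.* Change variables so that $P=I$. Let $(\bar\mu,W)$ be a saddle point of $f(\mu)-\theta^{-1}\langle W,M_\mu(z)\rangle$, for $\mu\in K$, $W\succeq0$, $\operatorname{tr}W=1$. Thus
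$$f(\mu)-\theta^{-1}\langle W,M_\mu(z)\rangle\leqslant f(\bar\mu)-\theta^{-1}\|M_{\bar\mu}(z)\|\qquad(\mu\in K). \tag{7}$$
Take orthonormal eigenvectors of $W$ for its eigenvalues above $\theta^2$. There are at most $\theta^{-2}$ of them. If $E$ is the orthogonal projector on their span, then $W\preceq E+\theta^2I$.

Split until each has width at most $\theta^2$. On the resulting node $K'$ we have $\langle E,\Sigma_\mu\rangle\leqslant\theta^2$, and the vectors $y_\mu=E(x_\mu-z)$ are within $2\theta$ of one another. Let $y$ be one of them.

If $|y|>5\theta$, then on $K'$
$$\operatorname{tr}M_\mu(z+y)=\operatorname{tr}M_\mu(z)-|y_\mu|^2+|y_\mu-y|^2\leqslant\rho-5\theta^2,$$
which gives (a). Otherwise $\langle W,M_\mu(z)\rangle\leqslant\theta^2+49\theta^2+\theta^2$ on $K'$. Then (7) gives (b), because $\theta(1+51\theta)\leqslant2\theta$. □

Now let $K_0\supset\dots\supset K_T$ be nonempty nodes and $\mu\in K_T$. Write
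$$\|A\|_s=\|A\|_{K_s},\qquad b_s(A)=\max_{\mu'\in K_s}\langle A,M_{\mu'}(x_\mu)\rangle.$$
For a finite list of matrices, $\mathbb E$ denotes the average over the list, and $N(s)=\mathbb E\|A\|_s$.

LEMMA 3.4. *Let $0<\eta<1$. Without splitting, and with polynomially many (in $T$ and $1/\varepsilon$) convex subproblems, one finds a list in $\mathcal A$ such that, for all $s\leqslant T$,*
$$(1-\eta)\,\mathbb E\langle A,\Sigma_\mu\rangle+\eta\,\mathbb Eb_s(A)+\varepsilon/4\leqslant24\eta^2N(s). \tag{8}$$

*Proof.* Fix a probability vector $\omega$ on $\{0,\dots,T\}$, and put $Q=(1-\eta)\mu+\eta\sum\omega_sK_s\subset K_0$. Let $G(\xi)=\min_j\langle A_j,\Sigma_\xi\rangle\geqslant-1$. If $G(\xi)\geqslant-\varepsilon$ for some $\xi\in Q$, then $x_\xi$ is an $\varepsilon$-solution by (2).

Starting from $\xi=\mu$, solve
$$\max_{\xi'\in Q}\min_{A\in\mathcal A}\langle A,M_{\xi'}(x_\xi)\rangle.$$
If the value exceeds $-\varepsilon/2$, replace $\xi$ by $(1-\tau)\xi+\tau\xi'$, with $\tau=\varepsilon/16$, and repeat. The new covariance is
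$$(1-\tau)\Sigma_\xi+\tau M_{\xi'}(x_\xi)-\tau^2(x_{\xi'}-x_\xi)(x_{\xi'}-x_\xi)^T.$$
So $G$ increases by at least $\tau(\varepsilon/2-4\tau)=\varepsilon^2/64$. After $O(\varepsilon^{-2})$ steps we therefore have $\xi\in Q$ and $A\in\mathcal A$ with
$$\langle A,M_{\xi'}(x_\xi)\rangle\leqslant-\varepsilon/2\quad\text{for all }\xi'\in Q.$$

Put $d=x_\xi-x_\mu$ and $d'=x_{\xi'}-x_\mu$. By (3), both belong to $2\eta\sum\omega_s\mathcal D(K_s)$. For $u\in\mathcal D(K_s)$ and $u'\in\mathcal D(K_{s'})$ we have $|A[u,u']|\leqslant\|A\|_s+\|A\|_{s'}$. Hence
$$\langle A,M_{\xi'}(x_\mu)-M_{\xi'}(x_\xi)\rangle=2A[d,d']-A[d]\leqslant24\eta^2\sum\omega_s\|A\|_s.$$
Maximizing over $\xi'$ gives $\sum\omega_sh_s(A)\leqslant-\varepsilon/2$, where
$$h_s(A)=(1-\eta)\langle A,\Sigma_\mu\rangle+\eta b_s(A)-24\eta^2\|A\|_s,\qquad|h_s(A)|\leqslant29.$$

Finally, choose successive vectors $\omega$ by multiplicative weights [7]. For bounded payoffs, after $O(\varepsilon^{-2}\log(T+2))$ steps, the average payoff of each $s$ exceeds the average of $\sum\omega_sh_s$ by at most $\varepsilon/4$. The matrices obtained form the required list. □

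## 4. Finite duality formulas

Fix $\gamma>1$. Implied constants depend only on $k$ and $\gamma$. Put $L=\log(5/\varepsilon)$ and $\beta=1/(4k+3)$. Choose a power of two $\ell_0$ with $2^{\beta\ell_0}>48k(k+1)^2$, and set
$$t_0=2^{-2\ell_0},\qquad\eta=t_0^{2k+1}/106.$$

The procedure runs in rounds $T=0,1,\dots$, and $K_T$ is the node at the start of round $T$. A *record* for round $T$ is a point $\mu\in K_T$ together with a list in $\mathcal A$ satisfying
$$N(T)\geqslant\varepsilon/5,\qquad\mathbb E\,b_s(A)^+\leqslant26\eta N(s)\quad(0\leqslant s\leqslant T). \tag{9}$$

PROPOSITION 4.1. *Suppose a rule designates, in every record, at most one member $A^*$, with $\|A^*\|_T>0$. After $O(1)$ splits one obtains a record and a node $K'\subset K_T$ such that, if $A^*$ is designated,*
$$\|A^*\|_{K'}\leqslant b_T(A^*)+2\eta\|A^*\|_T.$$

*Proof.* Put $\kappa=\eta^2/(6k)$, $t=\kappa/(k+1)^2$ and $\theta=t^{4k+2}/(48k)$. We maintain a $t$-chain, initially empty, with $u_i\in\mathcal D(K_T)$ and $\|B_i\|_T=1$. By (4), choose $P_i\succeq\pm B_i$ with $\langle P_i,\Sigma_\mu\rangle\leqslant2$ on $K_T$, and put
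$$P=\frac1{12k}\Big(I+\sum P_i\Big).$$
Take for $z$ the mean $x_\mu$ of any point of $K_T$. By (3), Lemma 3.3 applies with $\rho=1$. Perform the following steps.

1. Apply Lemma 3.3 with $f=0$, and call $\mu$ the point given by (b).
2. Apply Lemma 3.4 to $\mu$. For each $A$ in the list, *test* whether $u=u(A,\mu)$ satisfies $A[u]<-\kappa\|A\|_T$.
3. If no test is positive, we have a record, as shown below. If it designates $A^*$, apply Lemma 3.3 with $f(\mu')=|A^*|_{\mu'}/\|A^*\|_T$, obtaining $\bar\mu$ and $K'$. Make the same test for $A^*$ and $u=u(A^*,\mu,\bar\mu)$.

Whenever (a) occurs, return to step 1 with the new $z$ and $\rho$. For a given $P$ this happens at most $\theta^{-2}$ times.

By (b), every tested vector has $P[u]\leqslant2\theta$. Consequently, for $u'\in\mathcal D(K_T)$,
$$B_i[u,u']^2\leqslant P_i[u]P_i[u']\leqslant48k\theta=t^{4k+2}.$$
A positive test thus allows us to append $(A/\|A\|_T,u)$ to the chain. We then start again, at the current node, with the new $P$. By Lemma 3.1 this happens at most $k$ times. So after $O(1)$ splits there is a pass with no positive test.

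If no test in step 2 is positive, (5) gives
$$b_s(A)\geqslant\langle A,\Sigma_\mu\rangle\geqslant-\eta^2\|A\|_T.$$
Then (8) yields $\mathbb Eb_s\leqslant25\eta N(s)$ and $\varepsilon/4\leqslant25\eta^2N(T)$, whence (9). If the test in step 3 is not positive either, (b) and (6) give
$$\|A^*\|_{K'}\leqslant b_T(A^*)+(6k\kappa+51\theta)\|A^*\|_T.\qquad\square$$

LEMMA 4.2. *In a record, let $a\leqslant s\leqslant T$ and $N(a)\leqslant\Lambda N(s)$. Then one finds a positive multiple $A$ of a member with $\|A\|_s>0$, and a vector $u\in\mathcal D(K_s)$, such that*
$$\|A\|_a=1,\quad A[u]\leqslant-\frac1{48k\Lambda},\quad b_s(A)\leqslant104\eta,\quad\|A\|_T\leqslant\frac{4N(T)}{N(s)}.$$

*Proof.* Draw a member with probability proportional to $\|A\|_s$. By Markov's inequality, with positive probability the ratios of $\|A\|_a$, $b_s(A)^+$ and $\|A\|_T$ to $\|A\|_s$ are at most $4\Lambda$, $104\eta$ and $4N(T)/N(s)$ respectively. Normalize such a member by $\|A\|_a=1$, so that $1/(4\Lambda)\leqslant\|A\|_s\leqslant1$. Apply (6) to a maximizer $\mu'$ of $|A|_{\mu'}$ on $K_s$. It gives $-6kA[u]\geqslant(1-104\eta)\|A\|_s\geqslant1/(8\Lambda)$. □

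We can now prove the main result. A *convex subproblem* means a convex program or a convex–concave saddle-point problem, in polynomially many (in $n,m,1/\varepsilon$) variables, built from $C$, the $g_j$ and linear matrix inequalities. Subproblems and eigenvalue problems are taken to be solved exactly.

THEOREM 4.3. *Let $k\geqslant1$ and $\gamma>1$, or let $k=\gamma=1$. There is a constant $c=c(k,\gamma)$ with the following property. For every system $(\mathcal S)$ of index at most $k$ and every $0<\varepsilon\leqslant1/2$, at most*
$$2^{c\log^\gamma(1/\varepsilon)}$$
*convex subproblems suffice to find either an $\varepsilon$-solution or a certificate. The size of the certificate obeys the same bound, and its sets $\Pi_i$ are polyhedra.*

*Proof.* Each round begins with Proposition 4.1. For its record put $\phi_T(s)=\log N(s)$. This is a nonincreasing function of $s\leqslant T$, with values in $[-L,0]$. We call $\phi_T(a)-\phi_T(s)$ its *fall* from $a$ to $s$.

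For each scale $\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$, divide the rounds into consecutive *$\ell$-periods*. A period starting at round $a$ ends at the first $T$ for which $\phi_T$ falls by at least $\ell$ from $a$ to $T$. Let $n(\ell)$ count the periods ended so far; thus $n(\ell)=0$ for $\ell>L$. Monotonicity gives:

(∗) If $\phi_T$ falls by at least $\ell$ from some $a$ to $T$, then an $\ell$-period ends in $[a,T]$.

*Step 1: periods of scale $\ell_0$ are short.* Group the rounds into runs $a,\dots,a+k$, and begin each run with an empty $t_0$-chain. In round $T$ of the run use the following rule. If the record falls by less than $\ell_0$ from $a$ to $T$, designate the member given by Lemma 4.2 with $s=T$ and $\Lambda=2^{\ell_0}$. With the normalization of that lemma,
$$\|A\|_{K'}\leqslant106\eta=t_0^{2k+1},\qquad A[u]<-(k+1)^2t_0.$$
Lemma 3.2 then extends the chain, settled on $(K_a,K_T)$, to one settled on $(K_a,K_{T+1})$. This cannot happen $k+1$ times. By (∗), an $\ell_0$-period ends in every run. So there are at most $(k+1)(n(\ell_0)+1)$ rounds.

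*Step 2: chains at scale $\ell$.* Put $t=2^{-2\beta\ell}$. A $t$-chain has *span* $[a',T']$ if it is settled on $(K_{a'},K_{T'+1})$. Let $[a,T]$ be an $\ell$-period just ending, and consider a chain with span $[a',T']$, where $T'<a$.

Suppose $\phi_T$ falls by at most $\beta\ell$ from $a'$ to $T'+1$. Lemma 4.2, with $s=T'+1$ and $\Lambda=2^{\beta\ell}$, gives $\|A\|_{a'}=1$ and
$$A[u]<-(k+1)^2t,\qquad\|A\|_T\leqslant4\cdot2^{-\ell}\leqslant t^{2k+1}.$$
By Lemma 3.2, $O(\ell)$ further splits in round $T$ extend the chain, with new span $[a',T]$. This always applies to the empty chain with $a'=a$ and $T'=a-1$.

Let $R_1,\dots,R_k$ be powers of two, to be chosen. At each scale keep $k$ collections of chains. Collection $j$ contains chains of length $j$, and is *full* when it contains $R_j/\beta$ of them. At the end $T$ of each period act as follows.

- If no collection is full, create a chain of length one and put it in collection $1$.
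- If collection $j$ is full, extend one of its chains as above, if the condition on the fall permits, and put it in collection $j+1$. If none qualifies, declare a *failure of type $j$*. In both cases empty collection $j$.

By induction, the spans of the stored chains are disjoint, and all collections below a full one are empty. By Lemma 3.1, a full collection $k$ always leads to a failure.

In a failure of type $j$, the function $\phi_T$ falls by more than $\beta\ell$ across each of $R_j/\beta$ disjoint spans. It therefore falls by at least $R_j\ell$ from the start of the first span to $T$. These intervals are disjoint for different failures of type $j$. By (∗), there are at most $n(R_j\ell)$ such failures.

*Step 3: counting.* Give a chain of length $j$ the weight $W_j$, where $W_1=1$ and $W_{j+1}=R_jW_j/\beta+1$. Each period changes the total stored weight by $1$, or by $1-W_{j+1}$ if it ends in a failure of type $j$. The stored weight never exceeds $\bar W=\sum_{j\leqslant k}W_{j+1}$. Hence
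$$n(\ell)\leqslant\bar W+\sum_{j=1}^kW_{j+1}\,n(R_j\ell).$$

Since $\gamma>1$, we can choose $R_1,\dots,R_k$ successively so that $W_{j+1}R_j^{-\gamma}\leqslant1/(2k)$. Downward induction on $\ell$ gives $n(\ell)\leqslant2\bar W(L/\ell)^\gamma$. The number of splits on a branch is therefore
$$O\Big(L+n(\ell_0)+\sum_\ell\ell\,n(\ell)\Big)=O(L^\gamma).$$
If $k=1$, keep chains at the scale $\ell_0$ only, and let $R_1$ be the least power of two above $L$. No failure can occur, so $n(\ell_0)=O(L)$ and there are $O(L)$ splits.

Thus the tree has $5^{O(L^\gamma)}$ branches, each requiring polynomially many (in $1/\varepsilon$) subproblems.

*Step 4: the certificate.* If no $\varepsilon$-solution is found, all leaves are empty nodes. Their polyhedra cover $\mathbb R^n$. Fix a leaf, with inequalities $r_1,r_2,\ldots\leqslant0$, and put $r_0=|x|^2-1$.

On $\{\mu:x_\mu\in C\}$, the maximum of the functions $g_j(x_\mu)+\langle A_j,X\rangle$ and $r_l(\mu)$ is positive and has compact sublevel sets. By the minimax theorem, a convex combination of these functions has a positive infimum. Adding arbitrary positive semidefinite matrices to $X$ shows that its coefficient of $X$ is positive semidefinite. Taking $X=xx^T$ gives (1). □

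Now add an objective $q_0=g_0+A_0[\cdot]$ of the same form, and put
$$v(t)=\min\{q_0(x):x\in C,\ q_j(x)\leqslant t,\ j=1,\dots,m\}.$$
A star denotes the Legendre–Fenchel conjugate, and $\delta_C$ the indicator function of $C$.

COROLLARY 4.4. *Let $k,\gamma,c,\varepsilon$ be as in Theorem 4.3. Assume that $A_0,\dots,A_m$ have index at most $k$ and that $v(0)<+\infty$. There are $N\leqslant2^{c\log^\gamma(1/\varepsilon)}$ polyhedra covering $\mathbb R^n$ such that*
$$v(\varepsilon)-2\varepsilon\ \leqslant\ \min_{i\leqslant N}\ \sup_{\lambda\geqslant0,\ r\in\mathcal R_i}\ \sup_{y}\ -\big(G_\lambda^*(y)+Q_{\lambda,r}^*(-y)\big)\ \leqslant\ v(0).$$
*Here $G_\lambda=g_0+\sum\lambda_jg_j+\delta_C$ and $Q_{\lambda,r}=(A_0+\sum\lambda_jA_j)[\cdot]+r$. The cone $\mathcal R_i$ is generated by $r_0$ and the affine and secant inequalities defining the $i$-th polyhedron.*

*Proof.* With $\tau=v(\varepsilon)-2\varepsilon$, the system $q_0-\tau\leqslant0$, $q_j\leqslant0$ has no $\varepsilon$-solution. Take the certificate of Theorem 4.3. Adding a small multiple of $q_0-\tau+r_0$ preserves (1), so we may normalize the multiplier of $q_0$ to $1$. Then $Q_{\lambda,r}$ is convex and finite, and $G_\lambda+Q_{\lambda,r}\geqslant\tau$. Fenchel's duality theorem gives the first inequality. The second is weak duality on a polyhedron containing a minimizer. □

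## 5. A superpolynomial lower bound

Consider first the single function $(|x|^2+2\varepsilon)-|x|^2$ on the unit ball of $\mathbb R^k$. Evaluating (1) at midpoints shows that each $\Pi_i\cap C$ has diameter at most $\sqrt{8\varepsilon}$. So $N\geqslant(8\varepsilon)^{-k/2}$, and a bound on the index is needed. We now show that a bounded index does not give any polynomial bound.

### 5.1. A FAMILY OF MONOTONE SEQUENCES

Let $H$ be a large integer, $B=2^H$, $D=B^H$ and $U_h=(B/2)^h$. Write $s^{(h)}$ for the digit of rank $h$ of $s$ in base $B$. For $0\leqslant s<T<D$, the *height* $h$ of $(s,T)$ is the highest rank at which their digits differ. Put
$$d(s,T)=U_h\big(3+T^{(h)}-s^{(h)}\big),\qquad\chi(s)=\sum_{i=1}^{H-1}U_{i-1}\lfloor s/B^i\rfloor,$$
$$\psi_T(s)=d(s,T)+\chi(T)-\chi(s)\quad(s<T),\qquad\psi_T(s)=0\quad(s\geqslant T).$$
For a pair of height $h$ one has $\chi(T)-\chi(s)\leqslant2B^h\leqslant2U_{h+1}$, and
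$$4U_h\leqslant d(s,T)\leqslant3U_{h+1},\qquad\psi_T(s)\leqslant5U_{h+1},\qquad\chi(T)-\chi(s)\geqslant U_{h-1}\ \text{ if } h\geqslant1. \tag{10}$$
In particular $d$ is nonincreasing in $s$ and nondecreasing in $T$. Each $\psi_T$ is nonincreasing and integer-valued. Let $S_T=\{s:\psi_T(s)>\psi_T(s+1)\}$; note that $T-1\in S_T$.

A *pattern* is an integer interval $J$ with a function on it. We say that $T$ *fits* it if $\max J\in S_T$ and $\psi_T$ differs from that function by a constant on $J$. All such $T$ have the same set $S_T\cap J$.

Given real numbers $c_T$ for some values of $T$, call $(s,T)$ *leading* if $s<T$ and
$$c_T+\psi_T(s)>c_{T'}+\psi_{T'}(s)-1/2\quad\text{for all }T'.$$

LEMMA 5.1. *There are at most $122$ patterns with the following property. For each $T$, the $s$ for which $(s,T)$ is leading are covered by at most four of them, which are disjoint and which $T$ fits.*

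*Proof.* By integrality, two leading pairs satisfy
$$\psi_T(s)+\psi_{T'}(s')\geqslant\psi_{T'}(s)+\psi_T(s'). \tag{11}$$
Let $(s_0,T_0)$ be a leading pair of least height $h_0$; if there is none, there is nothing to prove. Let $I$ be the interval of integers sharing with $T_0$ all digits of rank at least $h_0+3$. By (10), $\psi_{T_0}(s_0)<U_{h_0+2}$. For any leading pair $(s,T)$, (11) excludes three configurations.

- If $T$ precedes $I$, then $\psi_{T_0}(s_0)\geqslant\chi(T_0)-\chi(T)\geqslant U_{h_0+2}$.
- If $s$ follows $I$, then $\psi_{T_0}(s_0)\geqslant\chi(s)-\chi(s_0)\geqslant U_{h_0+2}$.
- If $s$ precedes $I$ and $T$ follows it, then $d(s_0,T_0)\geqslant d(s,T_0)+d(s_0,T)-d(s,T)$. The right side is at least $3U_h$, where $h\geqslant h_0+3$ is the smaller of the heights of $(s,T_0)$ and $(s_0,T)$.

Thus, if $T$ follows $I$, it leads only on $I$, where it fits $-\chi$. If $T\in I$, it fits $\psi_{T_0}$ on the integers preceding $I$. This accounts for two patterns. The remaining leading pairs lie in $I$ and have height $h\in\{h_0,h_0+1,h_0+2\}$.

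Fix such an $h$, and call a *block* a maximal set of integers with the same digits of rank above $h$. Among leading pairs of height $h$, take $(s_1,T_1)$ with $T_1$ least. For another such pair $(s,T)$, (11) gives $d(s_1,T)\leqslant10U_{h+1}$. So these pairs lie in at most eight blocks.

In each block choose $(s_1,T_1)$ anew, with $T_1$ least. If $(s,T)$ lies in that block and $s\geqslant T_1$, then (11) gives $s^{(h)}\leqslant T_1^{(h)}+3$. Hence $s$ always belongs to the part of the block where
$$s^{(h)}<\min\big(T^{(h)},T_1^{(h)}+4\big).$$
There are at most five such intervals, and on its interval $T$ fits $-U_hs^{(h)}-\chi(s)$. The total is at most $2+3\cdot8\cdot5=122$. □

### 5.2. THE MATRICES

Index the coordinates by the nonempty binary words of length less than $D$. The *level* of a word is its length minus one. Let $\rho(a,b)$ be the first level at which $a$ and $b$ differ, or the level of $b$ if one is a prefix of the other.

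Put $R=D^{10}$. For a word $a$ of length $T$, let $a_s$ be its prefix of level $s$, and $N^a_s=R^{\psi_T(s)}$. Define
$$A^a=\Gamma^a-v^a(v^a)^T,\qquad v^a=\sum_{s\in S_T}\sqrt{N_s^a}\;e_{a_s},$$
where $\Gamma^a$ is diagonal and, for $b$ of level $s$,
$$\Gamma^a_{bb}=\tfrac1{16}N^a_s\,\mathbf 1_{s\in S_T}+D^{-3}N^a_{\rho(a,b)}.$$
By (10), $\|A^a\|\leqslant Z:=DR^{5D/B}$.

LEMMA 5.2. *The matrices $A^a$ have index at most $60000$.*

*Proof.* Let $\lambda\geqslant0$ be nonzero, and $\Delta=\sum\lambda_a\Gamma^a\succ0$. Apply Lemma 5.1 with $R^{c_T}$ equal to the sum of the $\lambda_a$ over words of length $T$, omitting zero sums. Write
$$v^a=\sum_Jv^a_J+w^a,$$
where the $v_J^a$ are the restrictions of $v^a$ to the levels of its at most four patterns.

For $b$ of level $s$ we have $\Delta_{bb}\geqslant D^{-3}R^{c_{T'}+\psi_{T'}(s)}$ for every $T'$. So each non-leading pair $(s,T)$ contributes at most $D^3R^{-1/2}=D^{-2}$ to $\sum\lambda_a\Delta^{-1}[w^a]$. This sum is therefore at most $1$.

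Fix a pattern, and consider the words $a$ that use it. There are common levels $s_1<s_2<\cdots$ and numbers $y_i$, with $y_i^2\geqslant Ry_{i+1}^2$, such that
$$v_J^a=\sqrt{\kappa_a}\sum_i y_ie_{a_{s_i}}.$$
Give $a$ the weight $\lambda_a\kappa_a$, and let $W$ be the total weight. Then $\Delta_{bb}\geqslant Wy_i^2/16$ throughout level $s_i$.

Let $i^*\leqslant\infty$ be the first $i$ for which no prefix of level $s_i$ carries more than $(1-1/D)W$. For $i<i^*$ let $\pi_i$ be the prefix that does. Put
$$y_J=\sum_{i<i^*}y_ie_{\pi_i},\qquad w_J^a=v_J^a-\sqrt{\kappa_a}\,y_J.$$
Consider $\sum\lambda_a\Delta^{-1}[w_J^a]$. A level with $i<i^*$ contributes at most $32/D$, and the level $i^*$ at most $16$. If $b$ has level $s_i$ with $i>i^*$, words of total weight at least $W/D$ have $\rho(a,b)\leqslant s_{i^*}$. So $\Delta_{bb}\geqslant D^{-4}Wy_{i^*}^2$, and this level contributes at most $D^4/R$. The whole sum is at most $49$.

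On the orthogonal complement of the vectors $y_J$, the Cauchy–Schwarz inequality now gives $\sum\lambda_aA^a\succeq\Delta-Y$, where
$$Y=5\sum_a\lambda_a\Big(w^a(w^a)^T+\sum_Jw_J^a(w_J^a)^T\Big).$$
The number of negative eigenvalues of $\Delta-Y$ is at most $\operatorname{tr}\Delta^{-1}Y\leqslant5(1+122\cdot49)$. Adding $122$ proves the claim. □

Call the words $\sigma$ of length $D-1$ *leaves*, and let $z^\sigma$ be the indicator vector of the prefixes of $\sigma$.

LEMMA 5.3. *Let $p$ be a probability on the leaves with all $p_\sigma\leqslant2/3$, and let $\Sigma$ be the covariance of $z^\sigma$ under $p$. Then $\langle A^a,\Sigma\rangle\leqslant-1$ for some $a$.*

*Proof.* Following heavier children from the root, we find a word $a$ whose mass lies in $(1/3,2/3]$. Let $T$ be its length and $1-\omega_s$ the mass of $a_s$. Put
$$\Theta=\sum_{s\in S_T}N_s^a\omega_s\geqslant R/3.$$
The coordinates $z_{a_s}$ are nonnegatively correlated, so $\Sigma[v^a]\geqslant\Theta/3$.

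The variances at a level $s<T$ sum to at most $2\omega_s$. So the first part of $\Gamma^a$ contributes at most $\Theta/8$.

For $r<T$ one has $N_r^a\omega_r\leqslant\Theta$, by comparison with the first element of $S_T$ not below $r$. The words with $\rho(a,b)=r$ have total variance at most $(D+1)\omega_r$. The words extending $a$ have total variance at most $D$ and $N^a_{\rho(a,b)}=1$. So the second part contributes at most $3\Theta/D$. Altogether $\langle A^a,\Sigma\rangle\leqslant-\Theta/6\leqslant-1$. □

THEOREM 5.4. *There are numbers $\varepsilon\to0$ and systems $(\mathcal S)$ of index at most $60000$, with affine $g_j$ and no $\varepsilon$-solution, for which every certificate has size $N$ satisfying*
$$\log N\geqslant\log(1/\varepsilon)\cdot2^{\frac12\sqrt{\log\log(1/\varepsilon)}}.$$

*Proof.* Put $x^\sigma=z^\sigma/(2\sqrt D)$ and $\xi^\sigma=(x^\sigma,x^\sigma(x^\sigma)^T)$. Let $C$ be the convex hull of the $\xi^\sigma$. It lies in the unit ball, with the Frobenius norm on the second component. A point $(x,Y)=\sum p_\sigma\xi^\sigma$ determines $p$ linearly through its leaf coordinates. Take the constraints
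$$q_a=Z^{-1}\big(A^a[x]-\langle A^a,Y\rangle\big),\qquad q'_\sigma=p_\sigma-1/2.$$
On $C$ we have $q_a=-\langle A^a,\Sigma\rangle/(4DZ)$. By Lemma 5.3 there is no $\varepsilon$-solution for $\varepsilon=1/(8DZ)$.

Suppose a set $\Pi_i$ of a certificate contains two of the points $\xi^\sigma$. All $q_a$ vanish at both, so the convex quadratic $\sum\lambda_aq_a+r$ is nonpositive at their midpoint. All $q'_\sigma$ are nonpositive there too, contradicting (1). Hence $N\geqslant2^{D-1}$.

Finally, for large $H$ we have $\log(1/\varepsilon)\leqslant51H^2D/2^H$ and $\log\log(1/\varepsilon)\leqslant\log D=H^2$. The bound follows. □

REMARK. In these systems $n$ and $m$ exceed $2^{D-1}$. The theorem rules out $\gamma=1$ in Theorem 4.3 for large $k$. It does not rule out bounds polynomial in $n$, $m$ and $1/\varepsilon$ together.

## 6. Applications

### 6.1. REGULARIZED RIDGE FUNCTIONS

Let $0<\alpha\leqslant1$, and consider constraints
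$$g_j(x)+\alpha|x|^2+h_j(V_jx)\leqslant0,$$
where each $h_j+|\cdot|^2$ is finite and convex and $\operatorname{tr}V_j^TV_j\leqslant1$. We can take $A_j=\alpha I-V_j^TV_j$. A positive semidefinite matrix of trace at most $1$ has fewer than $1/\alpha$ eigenvalues above $\alpha$. So the index is less than $1/\alpha$, and Theorem 4.3 gives a polynomial bound when $\alpha\geqslant1/2$.

Even then, $F=\max q_j$ need not be close to a lower envelope of few convex functions. Take $A_j=\frac12I-v_jv_j^T$, with unit vectors $v_j\in\mathbb R^d$ such that $\max_j(v_j^Tu)^2\geqslant\frac34|u|^2$ for all $u$. Put $q_j(x,Y)=A_j[x]-\langle A_j,Y\rangle$ on the unit ball.

Then $F$ vanishes at the points $(x,xx^T)$, $|x|\leqslant1/2$, and is at least $|x-x'|^2/16$ at the midpoint of two of them. Suppose $|F-\min_{i\leqslant N}f_i|\leqslant\varepsilon$ with $f_i$ convex. Two such points at which the same $f_i$ attains the minimum satisfy $|x-x'|^2\leqslant32\varepsilon$. Hence $N\geqslant(128\varepsilon)^{-d/2}$, whereas the exponent in Theorem 4.3 is an absolute constant for this system.

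### 6.2. LORENTZIAN SYSTEMS

If $p$ is a Lorentzian cubic, every nonnegative combination of its partial derivatives has at most one positive eigenvalue [5]. After scaling, the system $g_j(x)\leqslant\partial_jp(x)$, $j=1,\dots,n$, thus has index at most one. The polynomial case of Theorem 4.3 applies, for arbitrary continuous convex $g_j$ and arbitrary $C$ as above.

## 7. Conclusion

For convex-plus-quadratic systems, the index of the Lagrangian alone bounds the size of an approximately exact finite dual. For each sufficiently large fixed index, the worst-case size over all dimensions is $2^{\log^{1+o(1)}(1/\varepsilon)}$ and is not polynomial in $1/\varepsilon$. The constants $c(k,\gamma)$ obtained here are very large, and we have not studied bit complexity. We do not know the least index for which polynomial bounds fail, nor whether they can be restored by allowing polynomial dependence on $n$ and $m$.
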